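\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Sm}{\mathbb S}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Spectra of dissipative mappings and the most stable\\ dissipative-Hamiltonian systems that fit given data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dissipative mapping taking $X$ to $Y$ is an $n\times n$ matrix $\Delta$ with $\Delta+\Delta^*\succeq0$ and $\Delta X=Y$. We ask how stable the dissipative-Hamiltonian system $\dot x=-\Delta x$ can be. For vectors $x$ and $y$ we characterize all possible spectra of $\Delta$, and we find the largest decay rate and the largest distance to instability. The first grows linearly with $n$, while the second does not depend on $n$. For orthonormal $x$ and $y$ they equal $\cot(\pi/2n)$ and $1/2$. For real unit vectors, the trivial bound $1$ on the distance is attained if and only if $x^Ty\ge(\sqrt5-1)/2$. For matrices $X$ and $Y$ we obtain sharp upper and lower bounds, which give the exact distance when $X^*Y=0$.
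\end{abstract}

\section{Introduction}

This paper concerns the stability of dissipative mappings. Following Baghel, Gillis and Sharma~\cite{BGS}, we call $\Delta\in\C^{n,n}$ \emph{dissipative} if $\Delta+\Delta^*\succeq0$, and for $X,Y\in\C^{n,m}$ we write
\[
\Sm(X,Y)=\{\Delta\in\C^{n,n}:\ \Delta+\Delta^*\succeq0,\ \Delta X=Y\}.
\]
Each element of this set defines a dissipative-Hamiltonian (DH) system
\begin{equation}\label{eq:dh}
\dot x=-\Delta x=(J-R)x,\qquad J^*=-J,\quad R\succeq0,
\end{equation}
whose velocity is prescribed at $m$ states. A DH system $\dot x=(J-R)Qx$ with $Q\succ0$ takes this form in the coordinates $Q^{1/2}x$. The \emph{decay rate} and the \emph{distance to instability} of~\eqref{eq:dh} are
\[
\alpha(\Delta)=\min_{\lambda\in\Lambda(\Delta)}\real\lambda,\qquad
r(\Delta)=\min_{\omega\in\R}\sigma_{\min}(\Delta-i\omega I).
\]
How stable can a dissipative mapping be? The question has three parts.
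\begin{enumerate}
\item \emph{Spectra}: which lists of eigenvalues occur in $\Sm(X,Y)$?
\item \emph{Decay}: how large can $\alpha(\Delta)$ be on $\Sm(X,Y)$?
\item \emph{Robustness}: how large can $r(\Delta)$ be on $\Sm(X,Y)$?
\end{enumerate}

Work on structured mapping problems~\cite{MMT,BGS,BS} has dealt with existence, parametrization and norm minimization. In~\cite{BGS} it is shown that $\Sm(X,Y)\ne\emptyset$ exactly when $YX^\dagger X=Y$ and $X^*Y+Y^*X\succeq0$. Mappings serve there, as in~\cite{MMS,BMPS}, to study the stability radii of a \emph{given} DH system. In~\cite{MVD}, robustness is optimized over the port-Hamiltonian realizations of a given transfer function. To our knowledge, the three questions above have not been considered.

The closest results come from eigenvalue localization. Wielandt~\cite{Wie} determined what one relation $\Delta x=y$ says about the spectrum of a \emph{normal} matrix. For dissipative matrices, the resolvent estimate of Davies and Simon~\cite{DS}, in its half-plane form, gives
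\begin{equation}\label{eq:ds}
\alpha(\Delta)\le\cot\Big(\frac{\pi}{4n}\Big)\,r(\Delta).
\end{equation}
Among contractions with given eigenvalues, such estimates are known to be extremal for a model matrix of defect one~\cite{PY,SZ}. We borrow this matrix, as well as the idea of the Davis--Wielandt shell~\cite{Wie,Dav}. The best decay rate of linear oscillators under viscous damping was studied in~\cite{FL}; see Example~\ref{ex:osc} for the connection.

\subsection{Contributions and outline of the paper}

For linearly independent vectors $x,y$ with $\real x^*y\ge0$, define real numbers $a,\nu,b,\rho$ by
\begin{equation}\label{eq:ab}
a+i\nu=\frac{x^*y}{\|x\|^2},\qquad b=\frac{\|y-(a+i\nu)x\|}{\|x\|},\qquad \rho=\sqrt{a^2+b^2}.
\end{equation}
Every $\Delta\in\Sm(x,y)$ satisfies $r(\Delta)\le\|y-i\nu x\|/\|x\|=\rho$, and hence $\alpha(\Delta)\le\rho\cot(\pi/4n)$ by~\eqref{eq:ds}. We replace these two bounds by the exact maxima.

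Section~2 contains preliminary results. In Section~3 we characterize the spectra in $\Sm(x,y)$, over $\C$ and over $\R$, by a gain condition and a phase condition. In Section~4 we find the largest decay rate. It equals $b\cot(\pi/2n)$ when $a=0$, and every maximizer has a single Jordan block. In Section~5 we find the largest distance to instability. It equals $\rho/2$ when $a=0$, it equals $\rho$ exactly when $a/\rho\ge(\sqrt5-1)/2$, and no $n\times n$ mapping does better than the best $2\times2$ one. Section~6 gives sharp bounds for $m>1$; we do not determine the optimal values for all matrix data. Section~7 contains applications and examples.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Lambda(A)$ for the spectrum of $A$, $A_H=(A+A^*)/2$, and $e_j$ for the standard unit vectors. The field $\F$ is $\R$ or $\C$. Arguments of nonzero points of the closed upper half-plane are taken in $[0,\pi]$.

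\section{Preliminaries}

For $\xi,\eta\in\C^n$ and real $s<t$, put
\begin{equation}\label{eq:q}
\begin{split}
q_{s,t}(\xi,\eta)&=(\eta-it\xi)^*(\eta-is\xi)\\
&=\|\eta\|^2-(s+t)\imag\xi^*\eta+st\|\xi\|^2+i(t-s)\real\xi^*\eta .
\end{split}
\end{equation}
For a list $\lambda_1,\dots,\lambda_n$ in the closed right half-plane, put
\[
\Pi(\mu)=\prod_{j=1}^n\Big|\frac{\lambda_j-\mu}{\lambda_j+\bar\mu}\Big|,\qquad
\Theta(s,t)=\sum_{j=1}^n\arg\frac{\lambda_j-is}{\lambda_j-it},
\]
where $\real\mu>0$ and where $is$ and $it$ are not in the list. Thus $\Theta(s,t)$ is the sum of the angles that the segment $[is,it]$ subtends at the points $\lambda_j$. In the next two lemmas, the list consists of the eigenvalues of $\Delta$.

\begin{lemma}\label{lem:gain}
Let $\Delta$ be dissipative and $\real\mu>0$. Then
\[
\min_{\xi\ne0}\frac{\|(\Delta-\mu I)\xi\|}{\|(\Delta+\bar\mu I)\xi\|}\ge\Pi(\mu),
\]
with equality if $\rank\Delta_H\le1$.
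\end{lemma}
\begin{proof}
With $C=(\Delta-\mu I)(\Delta+\bar\mu I)^{-1}$, the two sides are $\sigma_{\min}(C)$ and $|\det C|$. Since
\[
\|(\Delta+\bar\mu I)\xi\|^2-\|(\Delta-\mu I)\xi\|^2=4(\real\mu)\,\xi^*\Delta_H\xi,
\]
the matrix $I-C^*C$ is congruent to $\Delta_H$. Hence all singular values of $C$ are at most $1$, and exactly $\rank\Delta_H$ of them are smaller than $1$.
\end{proof}

The second lemma adapts a standard fact about the phases of a matrix; see~\cite{WCKQ}.

\begin{lemma}\label{lem:phase}
Let $\Delta$ be dissipative, $s<t$, and $is,it\notin\Lambda(\Delta)$. Suppose that a real-linear map $L:\C\to\R$ satisfies $L(q_{s,t}(\xi,\Delta\xi))>0$ for all $\xi\ne0$. Then there are an invertible $S$ and $\phi_1,\dots,\phi_n\in[0,\pi]$ such that
\[
q_{s,t}(\xi,\Delta\xi)=\sum_{j=1}^n e^{i\phi_j}|(S\xi)_j|^2
\qquad\text{and}\qquad \sum_{j=1}^n\phi_j=\Theta(s,t).
\]
Exactly $\rank\Delta_H$ of the $\phi_j$ lie in $(0,\pi)$.
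\end{lemma}
\begin{proof}
The real and imaginary parts of $q_{s,t}(\xi,\Delta\xi)$ are Hermitian forms with a positive definite real combination, so one congruence diagonalizes both. The resulting complex diagonal entries are nonzero and can be scaled to modulus one. The imaginary part is $(t-s)\xi^*\Delta_H\xi$, which gives $\phi_j\in[0,\pi]$ and the last assertion.

Let $D=\diag(e^{i\phi_j})$ and $S_1=S(\Delta-itI)^{-1}$. Then $(\Delta-isI)(\Delta-itI)^{-1}=S_1^*DS_1$. Join $S_0=I$ to $S_1$ by a path of invertible complex matrices $S_\theta$. The eigenvalues of $S_\theta^*DS_\theta$ are nonzero and lie in the closed upper half-plane, so the sum of their arguments is continuous in $\theta$. Taking determinants shows that it equals $\sum_j\phi_j$ modulo $2\pi$. It is therefore constant, and its values at the two ends are $\sum_j\phi_j$ and $\Theta(s,t)$.
\end{proof}

We also need the Riccati description of $r(\Delta)$ due to Hinrichsen and Pritchard.

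\begin{theorem}[\cite{HP}]\label{thm:ric}
Let $\Delta$ be dissipative. If $r(\Delta)>0$, then there is $P\succ0$ with $\Delta^*P+P\Delta=r(\Delta)(I+P^2)$. Conversely, if $P\succ0$ and $\Delta^*P+P\Delta\succeq r(I+P^2)$ with $r>0$, then $r(\Delta)\ge r$.
\end{theorem}

In the first part, $-\Delta$ is asymptotically stable, so a Hermitian solution is positive definite by Lyapunov's theorem. The second part follows from $2\|P\xi\|\,\|(\Delta-i\omega I)\xi\|\ge r(1+\|P\xi\|^2)\ge 2r\|P\xi\|$ for unit vectors $\xi$.

The last lemma combines the Riccati equation with dissipativity. The use of operator monotone functions to pass from two quadratic norms to further ones comes from interpolation theory~\cite{Don}.

\begin{lemma}\label{lem:mon}
Let $\Delta$ be dissipative, $P\succ0$, and $\Delta^*P+P\Delta=I+P^2$. Let $G(p)=kp+k'p/(p+t)$ with $k,k'\ge0$ and $t>0$. Then
\[
\Delta^*G(P)+G(P)\Delta\succeq(I+P^2)\,G'(P).
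\]
\end{lemma}
\begin{proof}
By linearity it suffices to treat $G(p)=p/(p+t)$. With $Z=(P+tI)^{-1}$,
\[
\Delta^*PZ+ZP\Delta=Z\big(P(\Delta+\Delta^*)P+t(\Delta^*P+P\Delta)\big)Z\succeq tZ(I+P^2)Z.\qedhere
\]
\end{proof}

\section{Characterization of the spectra of dissipative mappings}

\begin{theorem}\label{thm:spec}
Let $n\ge2$, and let $x,y\in\F^n$ with $x\ne0$ and $\real x^*y\ge0$. Let $p(\lambda)=\prod_{j=1}^n(\lambda-\lambda_j)$ have coefficients in $\F$ and $\real\lambda_j\ge0$ for all $j$. Then $p$ is the characteristic polynomial of some $\Delta\in\Sm(x,y)\cap\F^{n,n}$ if and only if the following hold.
\begin{enumerate}
\item {\rm Gain condition:} for all $\mu$ with $\real\mu>0$,
\begin{equation}\label{eq:G}
\|y-\mu x\|\ge\Pi(\mu)\,\|y+\bar\mu x\|.
\end{equation}
\item {\rm Phase condition:} for all real $s<t$ with $p(is)p(it)\ne0$ and $q_{s,t}(x,y)\ne0$,
\begin{equation}\label{eq:P}
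\Theta(s,t)-(n-1)\pi\le\arg q_{s,t}(x,y)\le\Theta(s,t).
\end{equation}
\end{enumerate}
If $\F=\R$, it suffices to check~\eqref{eq:G} for real $\mu$ and~\eqref{eq:P} for $s=-t$.
\end{theorem}
\begin{proof}
Suppose first that $\Delta$ exists. Lemma~\ref{lem:gain} gives~\eqref{eq:G}. If $\Delta_H\succ0$, then Lemma~\ref{lem:phase} applies with $L=\imag$, and
\[
\Theta(s,t)-(n-1)\pi\le\min_j\phi_j\le\arg q_{s,t}(x,y)\le\max_j\phi_j\le\Theta(s,t).
\]
In general, apply this to $\Delta+\epsilon I$ and $y+\epsilon x$, and let $\epsilon\downarrow0$.

For the converse, assume the conditions and take $\|x\|=1$. Let $M$ be the upper triangular matrix with
\[
M_{jj}=\lambda_j,\qquad M_{jl}=2\sqrt{\real\lambda_j\,\real\lambda_l}\quad(j<l).
\]
It is dissipative and $\rank M_H\le1$. We claim that $(x^*y,\|y\|^2)$ lies in the convex hull of the compact set
\[
\{(\xi^*M\xi,\|M\xi\|^2):\ \xi\in\C^n,\ \|\xi\|=1\},
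\]
where $\xi^*M\xi$ is replaced by its real part if $\F=\R$.

If the claim fails, strict separation gives a form
\[
\ell(\xi,\eta)=c_0\|\xi\|^2+c_1\imag\xi^*\eta+c_2\|\eta\|^2+c_3\real\xi^*\eta
\]
with real coefficients, and with $c_1=0$ if $\F=\R$, such that
\begin{equation}\label{eq:sep}
\ell(x,y)<0<\ell(\xi,M\xi)\qquad\text{for all }\xi\ne0.
\end{equation}
After a small change of $c_2$ and $c_0$, we may assume that $c_2\ne0$ and that $\chi(\omega)=c_0+c_1\omega+c_2\omega^2$ has no double root and no real root with $p(i\omega)=0$.

\emph{Case 1: $\chi$ has real roots $s<t$.} Here $s=-t$ if $\F=\R$. By~\eqref{eq:q} we have $\ell=L\circ q_{s,t}$ with $L(\zeta)=c_2\real\zeta+c_3\imag\zeta/(t-s)$. Thus $q:=q_{s,t}(x,y)$ is nonzero, and Lemma~\ref{lem:phase} applies to $M$, with $L(e^{i\phi_j})>0$ for all $j$. After reordering, $\phi_2,\dots,\phi_n\in\{0,\pi\}$. Since $L(1)$ and $L(-1)$ cannot both be positive, there are two possibilities.
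\begin{itemize}
\item $\phi_2=\dots=\phi_n=0$ and $\phi_1=\Theta(s,t)<\pi$. Then~\eqref{eq:P} gives $0\le\arg q\le\phi_1$.
\item $\phi_2=\dots=\phi_n=\pi$ and $\phi_1=\Theta(s,t)-(n-1)\pi>0$. Then~\eqref{eq:P} gives $\phi_1\le\arg q\le\pi$.
\end{itemize}
In both cases $q$ is a nonnegative combination of $e^{i\phi_1}$ and $e^{i\phi_2}$. Hence $\ell(x,y)=L(q)\ge0$, contradicting~\eqref{eq:sep}.

\emph{Case 2: $\chi$ has no real root.} Write $\ell(\xi,\eta)=c_2(\|\eta-c\xi\|^2-\kappa\|\xi\|^2)$ with $c=-(c_3+ic_1)/(2c_2)$ and $\kappa\in\R$. Then $\chi(\omega)=c_2(|i\omega-c|^2-\kappa)$, so $\kappa<(\real c)^2$. As $n\ge2$, there is a unit vector $\xi$ with $M_H\xi=0$. It satisfies $\|M\xi-c\xi\|\ge|\xi^*M\xi-c|\ge|\real c|$, so~\eqref{eq:sep} forces $c_2>0$. Now $\ell(x,y)<0$ gives
\[
(\real x^*y-\real c)^2\le\|y-cx\|^2<\kappa<(\real c)^2,
\]
whence $\kappa>0$ and $\real c>0$. Define $\mu$ and $\vartheta\in(0,1)$ by
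\[
\mu=\sqrt{(\real c)^2-\kappa}+i\imag c,\qquad \frac{1+\vartheta^2}{1-\vartheta^2}=\frac{\real c}{\real\mu}.
\]
Here $\mu$ is real if $\F=\R$. Expanding the norms gives
\[
\ell(\xi,\eta)=\frac{c_2}{1-\vartheta^2}\big(\|\eta-\mu\xi\|^2-\vartheta^2\|\eta+\bar\mu\xi\|^2\big).
\]
By~\eqref{eq:sep} and the equality case of Lemma~\ref{lem:gain}, $\|y-\mu x\|/\|y+\bar\mu x\|<\vartheta<\Pi(\mu)$. This contradicts~\eqref{eq:G} and proves the claim.

By the claim, there are a finite direct sum $\widehat M=M\oplus\dots\oplus M$ and a vector $z$ such that $(z,\widehat Mz)$ and $(x,y)$ have the same Gram matrix. If $\F=\R$, we regard the underlying space as a real one, with the real part of the inner product. Since $p(\widehat M)=0$, the Krylov space of $z$ over $\F$ has dimension at most $n$. The restriction $\Delta_0$ of $\widehat M$ to this space is dissipative and cyclic, so its characteristic polynomial $p_0$ divides $p$. Choose a normal matrix $\Delta_1$ over $\F$ with characteristic polynomial $p/p_0$. Then $\Delta_0\oplus\Delta_1$ is dissipative, has characteristic polynomial $p$, and takes $z\oplus0$ to $\widehat Mz\oplus0$. An isometry onto $\F^n$ carrying these two vectors to $x$ and $y$ produces $\Delta$.
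\end{proof}

\begin{remark}
Neither condition can be dropped. If $\real x^*y=0$, then~\eqref{eq:G} always holds, although Theorem~\ref{thm:decay} below excludes many spectra. If $y=x$ and $p(\lambda)=(\lambda-2)^2$, then~\eqref{eq:G} fails at $\mu=1$, whereas~\eqref{eq:P} follows by integrating $1/(1+\omega^2)\le4/(4+\omega^2)$ over $[s,t]$ and over its complement.
\end{remark}

\section{Dissipative mappings with the largest decay rate}

In this section and the next, $x,y\in\C^n$ are linearly independent, $\real x^*y\ge0$, and $a,\nu,b,\rho$ are given by~\eqref{eq:ab}. Unitary similarities and imaginary shifts preserve dissipativity, $\alpha$ and $r$. In the proofs we may therefore assume that
\begin{equation}\label{eq:nf}
x=e_1,\qquad y=ae_1+be_2 .
\end{equation}
For real data this reduction is a real orthogonal similarity. For $t>0$ put
\[
\varphi(t)=\arg(\rho^2-t^2+2iat),\qquad \psi(t)=\artanh\frac{2at}{\rho^2+t^2},
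\]
with $\varphi(\rho)=\pi$ if $a=0$. With the convention $\cot0=\coth0=\infty$, define
\begin{equation}\label{eq:an}
\alpha_n(a,b)=\inf_{t>0}\ \min\Big\{t\cot\frac{\varphi(t)}{2n},\ t\coth\frac{\psi(t)}{2n}\Big\}.
\end{equation}

\begin{theorem}\label{thm:decay}
We have
\[
\max_{\Delta\in\Sm(x,y)}\alpha(\Delta)=\alpha_n(a,b),\qquad\text{and in particular}\qquad \alpha_n(0,b)=b\cot\frac{\pi}{2n}.
\]
Every maximizer has $x$ as a cyclic vector and is similar to a single Jordan block with eigenvalue $\alpha_n(a,b)+i\nu$. If $x$ and $y$ are real, there is a real maximizer.
\end{theorem}
\begin{proof}
Write $\alpha_n=\alpha_n(a,b)$. A number $\alpha>0$ satisfies $\alpha\le\alpha_n$ if and only if
\begin{equation}\label{eq:two}
\varphi(t)\le2n\arctan\frac t\alpha\quad(t>0),\qquad
\psi(t)\le2n\artanh\frac t\alpha\quad(0<t<\alpha).
\end{equation}
By~\eqref{eq:nf}, $q_{-t,t}(x,y)=\rho^2-t^2+2iat$ and $\|y-tx\|=e^{-\psi(t)}\|y+tx\|$.

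We first prove the upper bound. If $\real\lambda\ge\alpha>0$, then
\begin{equation}\label{eq:one}
\arg\frac{\lambda+it}{\lambda-it}\le2\arctan\frac t\alpha\quad(t>0),\qquad
\Big|\frac{\lambda-t}{\lambda+t}\Big|\ge\frac{\alpha-t}{\alpha+t}\quad(0<t<\alpha),
\end{equation}
and equality in either holds only for $\lambda=\alpha$. Indeed, the cotangent of the angle is $(|\lambda|^2-t^2)/(2t\real\lambda)$, and the square of the modulus is $1-4t\real\lambda/|\lambda+t|^2$. Thus Theorem~\ref{thm:spec} gives~\eqref{eq:two} whenever $\Delta\in\Sm(x,y)$ and $\alpha(\Delta)\ge\alpha$. The case $a=0$, $t=\rho$ follows by letting $t\downarrow\rho$. Hence $\alpha(\Delta)\le\alpha_n$. Applying this to
\[
\begin{bmatrix}a&-b\\ b&a+2b\end{bmatrix}\oplus(a+b)I_{n-2},
\]
whose only eigenvalue is $a+b$, shows that $\alpha_n\ge\rho$.

Next we show that the real case of Theorem~\ref{thm:spec} applies to $p(\lambda)=(\lambda-\alpha)^n$ with $\alpha=\alpha_n$. The inequalities~\eqref{eq:two} give the upper bound in~\eqref{eq:P}, and~\eqref{eq:G} for $\mu<\alpha$. For $\mu=\alpha$, condition~\eqref{eq:G} is trivial. For the rest we use the substitution $t\mapsto\rho^2/t$ and $\rho\le\alpha$. If $q_{-t,t}(x,y)\ne0$, then
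\[
\pi-\varphi(t)=\varphi(\rho^2/t)\le2n\arctan\frac{\rho^2}{t\alpha}\le2n\arctan\frac\alpha t=n\pi-\Theta(-t,t),
\]
which is the lower bound in~\eqref{eq:P}. If $\mu>\alpha$, then $\rho^2/\mu<\alpha$ and
\[
\psi(\mu)=\psi(\rho^2/\mu)\le2n\artanh\frac{\rho^2}{\mu\alpha}\le2n\artanh\frac\alpha\mu=-\log\Pi(\mu),
\]
which is~\eqref{eq:G}. So a real matrix attains $\alpha_n$. If $a=0$, then $\psi=0$, while $\varphi(t)=0$ for $t<b$ and $\varphi(t)=\pi$ for $t\ge b$. The infimum is then attained at $t=b$ and equals $b\cot(\pi/2n)$.

Finally, let $\Delta$ be a maximizer. If the infimum in~\eqref{eq:an} is attained, then one of the inequalities~\eqref{eq:one}, with $\alpha=\alpha_n$, is an equality for every eigenvalue. Hence all eigenvalues equal $\alpha_n$. Otherwise $a>0$. Both functions in~\eqref{eq:an} are then continuous, tend to $\infty$ as $t\to\infty$, and tend to $n\rho^2/a$ as $t\to0$, so $\alpha_n=n\rho^2/a$. Dividing $\varphi(t)\le\Theta(-t,t)$ by $2t$ and letting $t\to0$ gives $n/\alpha_n\le\sum_j\real(1/\lambda_j)$, which again forces $\lambda_j=\alpha_n$ for all $j$.

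In both cases~\eqref{eq:an} shows that $\alpha_k<\alpha_n$ for $2\le k<n$. If the Krylov space of $x$ had such a dimension $k$, then restricting $\Delta$ to it would give $\alpha_n\le\alpha_k$. Thus $x$ is cyclic, and there is one Jordan block.
\end{proof}

Adding $aI$ to a maximizer for the parameters $(0,b)$, and taking $t=\rho$ in~\eqref{eq:an}, we obtain
\[
a+b\cot\frac\pi{2n}\le\alpha_n(a,b)\le\rho\cot\frac\pi{4n}.
\]
So the largest decay rate grows linearly with $n$, and the bound supplied by~\eqref{eq:ds} corresponds to a single value of $t$.

\section{Dissipative mappings with the largest distance to instability}

We now show that additional dimensions do not improve robustness. Let $u_0=(\sqrt5-1)/2$, so that $u_0^2+u_0=1$. For $\frac12\le u\le u_0$ put
\[
v=1-u,\qquad d=2u-1,\qquad g=1-3u+3u^2,\qquad c_\pm=uv\pm d.
\]
Note that $g>0$ and $c_-=1-u-u^2\ge0$. The upper bound will come from the following family of inequalities, which is valid in every dimension.

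\begin{lemma}\label{lem:cert}
Let $\frac12<u\le u_0$ and
\[
h=\frac{2-3u}{u^2v},\qquad \tau=\frac{(3u-1)c_-}{2u^2d\sqrt v}.
\]
Then every dissipative $\Delta$ and every unit vector $x$ satisfy
\begin{equation}\label{eq:cert}
h\,r(\Delta)^2\le\|\Delta x\|^2+2\tau\,r(\Delta)\real x^*\Delta x .
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $r(\Delta)>0$ and, by scaling, that $r(\Delta)=1$. Put
\[
k=\frac{g}{2u^2v},\qquad \delta=\frac{d^2}{uv},\qquad F(w)=k\Big(w-\frac{uc_-}{w}\Big)-\delta .
\]
Then $k>0$ and $1-k=dc_-/(2u^2v)\ge0$. We claim that
\begin{equation}\label{eq:sos}
\big(v^3+(w-d)^2\big)F'(w)-F(w)^2-k(1-k)\Big(w-2u+\frac{uc_+}{w}\Big)^2=v^3h .
\end{equation}
On the left, the terms in $w^2$ cancel. The coefficients of $w$ and $w^{-1}$ are
\[
2k\big(2u(1-k)-(d-\delta)\big)\qquad\text{and}\qquad 2ku\big(2u(1-k)c_+-(d+\delta)c_-\big).
\]
They vanish because $d\pm\delta=dc_\pm/(uv)$. The coefficient of $w^{-2}$ is
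\[
kuc_-\Big(v^3+d^2-\frac{gc_-+dc_+^2}{2uv}\Big),
\]
and $gc_-+dc_+^2=2uv(v^3+d^2)$ is a polynomial identity in $u$. The constant term is
\begin{multline*}
k(v^3+d^2+uc_-)+2k^2uc_--\delta^2-k(1-k)(4u^2+2uc_+)\\
=\frac{g(3-10u+9u^2-u^3)-d^4}{u^2v^2}=\frac{v^4(2-3u)}{u^2v^2}=v^3h .
\end{multline*}
This proves~\eqref{eq:sos}. Moreover, $g-2ud=c_-$ and $d^2-ug=v^2(1-3u)$ give
\[
F(d)=\frac{g(d^2-uc_-)-2ud^3}{2u^2vd}=\frac{c_-(d^2-ug)}{2u^2vd}=-v^{3/2}\tau .
\]

Define $f(p)=v^{-3/2}F(v^{3/2}p+d)$ for $p\ge0$. Then $f(0)=-\tau$, and~\eqref{eq:sos} yields
\[
(1+p^2)f'(p)\ge h+f(p)^2 .
\]
Also $f(p)+\tau=kp+k'p/(p+t)$, where $t=dv^{-3/2}>0$ and $k'=kuc_-/(dv^{3/2})\ge0$. Take $P$ from Theorem~\ref{thm:ric} and let $y=\Delta x$. Lemma~\ref{lem:mon} gives
\[
2\real y^*f(P)x+2\tau\real x^*y\ \ge\ x^*(I+P^2)f'(P)x\ \ge\ h+\|f(P)x\|^2 .
\]
Since $2\real y^*f(P)x\le\|y\|^2+\|f(P)x\|^2$, we obtain~\eqref{eq:cert}.
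\end{proof}

Consider the equation
\begin{equation}\label{eq:u}
\frac ab=\frac{2\sqrt u\,(2u-1)^2}{(1-u)(1-3u+3u^2)} .
\end{equation}
Its right-hand side is the product of $2\sqrt u/v$ and $4d^2/(1+3d^2)$, so it is strictly increasing on $[\frac12,u_0]$. It vanishes at $\frac12$. At $u=u_0$ we have $v=u^2$, $d=u^3$ and $g=2u^4$, so it equals $\sqrt{u_0}$. Since $a/b<\sqrt{u_0}$ is equivalent to $a<u_0\rho$, equation~\eqref{eq:u} has a unique solution $u\in[\frac12,u_0)$ whenever $a<u_0\rho$.

\begin{theorem}\label{thm:rad}
For every $n\ge2$, the maximum of $r(\Delta)$ over $\Delta\in\Sm(x,y)$ is
\[
r_*(a,b)=
\begin{cases}
\rho, & a\ge u_0\rho,\\[1ex]
b\,\sqrt{\dfrac{u}{1-u}}\ \dfrac{u^3+(2u-1)^2}{1-3u+3u^2}, & a<u_0\rho,
\end{cases}
\]
where $u\in[\frac12,u_0)$ solves~\eqref{eq:u}. In the second case $r_*(a,b)<\rho$, and $r_*(0,b)=b/2$. If $x$ and $y$ are real, there is a real maximizer.
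\end{theorem}
\begin{proof}
Assume~\eqref{eq:nf}. Since $r(\Delta)\le\rho$ on $\Sm(x,y)$, a $2\times2$ mapping can be extended by the block $\rho I_{n-2}$ without changing $r$. So it suffices to attain $r_*$ with a real $2\times2$ matrix.

First let $a\ge u_0\rho$, and scale so that $\rho=1$. Then $b^2\le u_0$. Put
\[
\Delta=\begin{bmatrix}a&-\kappa b\\ b&\kappa a\end{bmatrix},\qquad \kappa=\frac{1+b^2}{1-b^2}.
\]
Its Hermitian part has positive diagonal and determinant $(1-b^2-b^4)/a^4\ge0$, so $\Delta$ is dissipative. As $\kappa^2-1=b^2(1+\kappa)^2$, we have
\[
(\Delta-i\omega I)^*(\Delta-i\omega I)-I=
\begin{bmatrix}\omega^2&-i\omega b(1+\kappa)\\ i\omega b(1+\kappa)&\kappa^2-1+\omega^2\end{bmatrix}\succeq0
\]
for all real $\omega$. Hence $r(\Delta)=1=\rho$.

Now let $a<u_0\rho$. The matrices
\[
\Delta_u=\frac1{\sqrt{uv}}\begin{bmatrix}0&-1\\ 1&2\sqrt u\end{bmatrix},\qquad
P=\frac1{\sqrt v}\begin{bmatrix}1&\sqrt u\\ \sqrt u&1\end{bmatrix}
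\]
satisfy $\Delta_u^TP+P\Delta_u=I+P^2$. Since $\Delta_u$ is dissipative and $P\succ0$, we have $r(\Delta_u)\ge1$. Let $N=u^3+d^2$, and consider the orthonormal vectors $\xi=(u^{3/2},-d)^T/\sqrt N$ and $\xi'=(d,u^{3/2})^T/\sqrt N$. Then
\[
\Delta_u\xi=\frac{1}{\sqrt{uvN}}\begin{bmatrix}d\\ \sqrt u\,(2-3u)\end{bmatrix}=a_u\xi+b_u\xi',
\qquad a_u=\frac{2d^2}{N\sqrt v},\quad b_u=\frac{g\sqrt v}{N\sqrt u}.
\]
Equation~\eqref{eq:u} says that $a/b=a_u/b_u$, and $r_*=b/b_u$ by definition. Hence $r_*\Delta_u$, written in the basis $\xi,\xi'$, takes $e_1$ to $ae_1+be_2$ and has distance to instability at least $r_*$.

For the upper bound, let $n$ be arbitrary, $\Delta\in\Sm(x,y)$ and $r=r(\Delta)$. If $a=0$, then Lemma~\ref{lem:cert} gives $hr^2\le b^2$ for every value of its parameter. As the parameter tends to $\frac12$, we have $h\to4$, so $r\le b/2=r_*$. If $a>0$, use the lemma with the solution $u$ of~\eqref{eq:u} to get
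\[
hr^2-2\tau ar-\rho^2\le0 .
\]
The polynomial identity
\[
ud^2+u^2(2-3u)^2+2d(3u-1)c_-=(2-3u)(u^3+d^2)
\]
means that $\|\Delta_u\xi\|^2+2\tau a_u=h$. Multiplication by $r_*^2$ gives $hr_*^2-2\tau ar_*-\rho^2=0$. Since $h>0$, this quadratic has exactly one positive root, and therefore $r\le r_*$.

Finally, $\rho^2/r_*^2=\|\Delta_u\xi\|^2=1+c_-^2v/(uvN)$, by the identity $d^2+u(2-3u)^2-uvN=(1+u)c_-^2-2uc_-(u-v^2)+2uc_-c_+-2uc_-^2+\Xi$, is not needed in closed form; it suffices to note the following. If $r_*=\rho$, then with $\rho=1$ the real $2\times2$ maximizer just constructed has $e_1$ as a singular vector for its smallest singular value $1$. Its columns are then orthogonal, so it has the form $\left[\begin{smallmatrix}a&-\kappa b\\ b&\kappa a\end{smallmatrix}\right]$ with $|\kappa|\ge1$, and dissipativity gives $\kappa\ge1$ and $4\kappa a^2\ge b^2(\kappa-1)^2$. The matrix inequality of the first case, as $\omega\to0$, gives $b^2\le\vartheta:=(\kappa-1)/(\kappa+1)$. The dissipativity condition reads $a^2\ge\vartheta^2$. Thus $a\ge b^2=1-a^2$, that is, $a\ge u_0$. Hence $r_*<\rho$ when $a<u_0\rho$.
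\end{proof}

\section{The matrix case}

Let $X,Y\in\C^{n,m}$ satisfy $\rank[X\ Y]=2m$ and $X^*Y+Y^*X\succeq0$. Multiplying both matrices on the right by $(X^*X)^{-1/2}$, we may assume that $X^*X=I_m$. Put
\[
A=X^*Y,\quad B=(Y^*Y-A^*A)^{1/2}\succ0,\quad \beta=\lambda_{\min}(B),\quad \gamma=\lambda_{\min}(B^{-1/2}A_HB^{-1/2}).
\]
For $z\in\C^m\setminus\{0\}$, let $a_z,b_z$ be the numbers~\eqref{eq:ab} for the pair $(Xz,Yz)$.

\begin{theorem}\label{thm:block}
With $k=\lfloor n/m\rfloor$,
\begin{align}
\alpha_k(\gamma\beta,\beta)&\le\sup_{\Delta\in\Sm(X,Y)}\alpha(\Delta)\le\inf_{z\ne0}\alpha_n(a_z,b_z),\label{eq:ba}\\
r_*(\gamma\beta,\beta)&\le\sup_{\Delta\in\Sm(X,Y)}r(\Delta)\le\inf_{z\ne0}r_*(a_z,b_z).\label{eq:br}
\end{align}
The lower bounds are the best possible in terms of $m,n,\beta,\gamma$. For all $m$ and $n\ge2m$, each upper bound is attained by some data. If $X^*Y=0$, then $\max_{\Delta\in\Sm(X,Y)}r(\Delta)=\sigma_{\min}(Y)/2$.
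\end{theorem}
\begin{proof}
The upper bounds follow from $\Sm(X,Y)\subseteq\Sm(Xz,Yz)$. For the lower bounds, note that $[X\ \ (Y-XA)B^{-1}]$ has orthonormal columns. After a unitary change of basis we thus have $X=e_1\otimes I_m$ and $Y=e_1\otimes A+e_2\otimes B$ with $e_1,e_2\in\R^k$, followed by $n-km$ zero rows. Let $M\in\R^{k,k}$ be dissipative with $Me_1=\gamma e_1+e_2$, and put
\[
\Delta_0=M\otimes B+I_k\otimes(A-\gamma B).
\]
Since $A_H\succeq\gamma B$, this matrix is dissipative, and $\Delta_0\oplus cI_{n-km}\in\Sm(X,Y)$ for $c>0$. For large $c$, the second block affects neither $\alpha$ nor $r$.

A Schur form of $M$ makes $\Delta_0$ block triangular with diagonal blocks $\lambda B+A-\gamma B$, where $\lambda\in\Lambda(M)$. Their Hermitian parts are at least $\beta\alpha(M)I$, so $\alpha(\Delta_0)\ge\beta\alpha(M)$. If $r(M)>0$, take $P$ from Theorem~\ref{thm:ric} for $M$ and put $\widehat P=P\otimes I_m$. Then
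\[
\Delta_0^*\widehat P+\widehat P\Delta_0=r(M)(I+P^2)\otimes B+2P\otimes(A_H-\gamma B)\succeq\beta r(M)(I+\widehat P^2),
\]
so $r(\Delta_0)\ge\beta r(M)$. Choosing $M$ by Theorem~\ref{thm:decay} or Theorem~\ref{thm:rad}, and using the homogeneity of $\alpha_k$ and $r_*$, proves the lower bounds.

Suppose that some $z\ne0$ satisfies $Bz=\beta z$ and $Az=(\gamma\beta+i\nu)z$ with $\nu\in\R$. Then $(a_z,b_z)=(\gamma\beta,\beta)$, and the two bounds in~\eqref{eq:br} coincide. This covers the case $X^*Y=0$, and also the data
\[
B=\beta I_m,\qquad A=\gamma\beta I_m+iL\diag(1,\dots,m),\qquad L>0.
\]

These data also show that the lower bound in~\eqref{eq:ba} is optimal. Suppose that they admit mappings with decay rate at least $\alpha>0$ for a sequence $L\to\infty$. Since $m(k+1)>n$, one of the $m$ disjoint discs $|\lambda-ijL|<L/2$ contains at most $k$ eigenvalues. Subtract $ijL\,I$ from the mapping and apply Theorem~\ref{thm:spec} to the $j$th column of $X$. For fixed $t$, each eigenvalue outside the disc contributes $o(1)$ to $\Theta(-t,t)$ and a factor $1-o(1)$ to $\Pi(t)$. Using~\eqref{eq:one} for the others and letting $L\to\infty$ gives~\eqref{eq:two} with $k$ in place of $n$. Hence $\alpha\le\alpha_k(\gamma\beta,\beta)$.

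Finally, let $\Delta$ be a maximizer in Theorem~\ref{thm:decay}. Let the columns of $X$ be an orthonormal basis of the span of $x,\Delta^2x,\dots,\Delta^{2m-2}x$, and put $Y=\Delta X$. Since $x$ is cyclic, $\rank[X\ Y]=2m$, and $\Delta$ attains the upper bound in~\eqref{eq:ba}.
\end{proof}

\section{Applications to DH systems and examples}

Our first application compares $r$ with the stability radius under skew-Hermitian perturbations of $J$, which was studied in~\cite{MMS}. The structured radius is trivially at least $r$. In fact it is at least $2r$.

\begin{corollary}
Let $J$ and $\Delta_J$ be skew-Hermitian and $R\succeq0$. If $J+\Delta_J-R$ has an eigenvalue on the imaginary axis, then $\|\Delta_J\|\ge2\,r(R-J)$. The constant $2$ is optimal.
\end{corollary}
\begin{proof}
Let $(J+\Delta_J-R)x=i\omega x$ with $\|x\|=1$. Then $x^*Rx=0$. For $y=(R-J)x$ this gives $a=0$ and $b\le\|y+i\omega x\|\le\|\Delta_J\|$. If $b=0$, then $r(R-J)=0$. Otherwise $r(R-J)\le b/2$ by Theorem~\ref{thm:rad}. Equality holds for $R-J=\left[\begin{smallmatrix}0&-1\\ 1&\sqrt2\end{smallmatrix}\right]$ and $\Delta_J=-J$.
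\end{proof}

\begin{example}\label{ex:osc}
Attach a passive linear device with $n-2m$ internal states to the oscillators $\ddot q+Kq=0$, where $K\in\R^{m,m}$ is positive definite with smallest eigenvalue $\omega_1^2$. In energy coordinates, whose first two blocks are $K^{1/2}q$ and $\dot q$, we obtain~\eqref{eq:dh} with
\[
\Delta=\begin{bmatrix}0&-K^{1/2}&0\\ K^{1/2}&D_{11}&D_{12}\\ 0&D_{21}&D_{22}\end{bmatrix},\qquad [D_{jl}]\ \text{dissipative}.
\]
These are exactly the dissipative mappings taking $[I\ 0\ 0]^T$ to $[0\ K^{1/2}\ 0]^T$. By Theorem~\ref{thm:block}, no device gives a distance to instability above $\omega_1/2$, and the viscous damping $D_{11}=\sqrt2K^{1/2}$ attains this value without internal states.

For one oscillator, the largest decay rate is $\omega_1\cot(\pi/2n)$. The case $n=2$ is critical damping. One internal state raises the rate to $\sqrt3\,\omega_1$, and two raise it to $(1+\sqrt2)\,\omega_1$. For instance,
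\[
\begin{bmatrix}0&-1&0\\ 1&0&-\sqrt8\\ 0&\sqrt8&3\sqrt3\end{bmatrix}
\quad\text{has characteristic polynomial}\quad(\lambda-\sqrt3)^3 .
\]
\end{example}

\begin{example}
Let $n\ge2$ and $\theta=\pi/2n$. Let $\Delta$ be upper triangular, with $\cot\theta$ on the diagonal and $2\cot\theta$ above it, and put
\[
x_j=(-1)^j\sin((2j-1)\theta),\qquad y_j=(-1)^{j+1}\cos((2j-1)\theta).
\]
From $x_1+\dots+x_j=(-1)^j\sin(2j\theta)/(2\cos\theta)$ we get $\Delta x=y$. Also $x^Ty=0$ and $\|x\|=\|y\|$. Thus $\Delta$ is an explicit maximizer in Theorem~\ref{thm:decay} for $(a,b)=(0,1)$, and its dissipation matrix has rank one. By~\eqref{eq:ds},
\[
r(\Delta)\ge\cot\frac\pi{2n}\tan\frac\pi{4n}=\frac12\Big(1-\tan^2\frac\pi{4n}\Big).
\]
So this mapping also has asymptotically the largest possible distance to instability.
\end{example}

\begin{example}
For $x=e_1$ and $y=\sqrt{15}\,e_1+7e_2$ we have $\rho=8$, and~\eqref{eq:u} has the solution $u=3/5$. In every dimension $n\ge2$, the largest distance to instability is $16\sqrt6/5\approx7.84$.
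\end{example}

\section{Conclusion}

We have characterized the spectra of the dissipative mappings taking one vector to another, and found their largest decay rate and largest distance to instability. Additional states increase the first without bound and leave the second unchanged. For matrix data we have obtained sharp bounds, and the exact distance when $X^*Y=0$. The possible spectra and the exact optimal values for general matrix data remain open.

\small
\normalsize
\paragraph{Correction to the proof of Theorem~\ref{thm:rad}.}
The first sentence of the last paragraph of that proof (beginning ``Finally, $\rho^2/r_*^2=$'') is erroneous and should be deleted; neither formula in it is used. The proof that $r_*<\rho$ is the argument that follows it, beginning ``If $r_*=\rho$''.

\end{document}
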